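# List-Decodable Mean Estimation with Optimal Error for Every Covariance in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable mean estimation, an $\alpha$-fraction of $n$ points in $\mathbb R^d$ come from a distribution with covariance $\Sigma$, and the others are adversarial. The task is to find $O(1/\alpha)$ vectors that include a good estimate of the mean. Existing guarantees scale as $\sqrt{\lambda_1/\alpha}$ or worse, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$. We show that for $n\ge d/\alpha$ the right error is
$$\Theta\Big(\sqrt{\lambda_1+\dots+\lambda_{\lceil 1/\alpha\rceil}}\Big),$$
which can be smaller by a factor of $\alpha^{-1/2}$. We also determine the rate for every smaller $n$. For $\alpha\ge 1/d$ our algorithm runs in time $\widetilde O(nd)$, and it is told nothing about $\Sigma$, not even its scale. The matching lower bound holds for each individual $\Sigma$, against algorithms that know $\Sigma$. This improves both the error and the running time of the almost-linear time algorithm of Diakonikolas, Kane, Kongsgaard, Li and Tian. As an application, we cluster uniform mixtures under a correspondingly weaker separation.

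## 1 Introduction

This paper determines how the error of list-decodable mean estimation depends on the covariance of the inliers, and attains that error in nearly-linear time. We first describe the problem and what was known about it.

**List-decodable mean estimation.** When most of a dataset is corrupted, no single estimate can be reliable. The model of [BBV08, CSV17] therefore allows a short list.

**Definition 1.** An *$\alpha$-sample* from a distribution $\mathcal D$ is a multiset $T$ of $n$ points in $\mathbb R^d$. It consists of $\alpha n\in\mathbb N$ independent draws from $\mathcal D$, and $(1-\alpha)n$ points chosen by an adversary who sees these draws. The *error* of a list is the distance from the mean of $\mathcal D$ to its nearest entry.

Suppose the covariance satisfies $\Sigma\preceq\sigma^2I$ for a known $\sigma$, and $n=\Omega(d/\alpha)$. With lists of size $O(1/\alpha)$, error $O(\sigma/\sqrt\alpha)$ is achievable in time $\widetilde O(nd\cdot\mathrm{poly}(1/\alpha))$ [CMY20], and in time $\widetilde O(nd/\alpha+\alpha^{-6})$ [DKKLT21]. The work closest to ours, by Diakonikolas, Kane, Kongsgaard, Li and Tian [DKKLT22], reaches time $O(n^{1+\epsilon_0}d)$ for any fixed $\epsilon_0>0$, with error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$.

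**The role of the covariance.** The rate $\sigma/\sqrt\alpha$ is optimal in the worst case over $\Sigma\preceq\sigma^2I$ [DKS18]. However, it charges the same for one noisy direction as for $d$ of them, whereas high-dimensional data often has a decaying spectrum.

**Question 1.** *What is the optimal error for a given covariance? Can it be attained in nearly-linear time without knowing that covariance?*

### 1.1 Our results

Let $\|\Sigma\|_{(k)}$ be the sum of the $k$ largest eigenvalues of $\Sigma$ (its Ky Fan norm), which is the trace if $k\ge d$. Define
$$\mathcal E(\Sigma,n,\alpha)^2:=\|\Sigma\|_{(\lceil1/\alpha\rceil)}+\min\Big(1,\frac1{\alpha^2n}\Big)\operatorname{Tr}\Sigma .$$
For $n\ge d/\alpha$, the second term is at most the first.

**Theorem 1.** *There is an algorithm that is given $\alpha$, $\delta$ and an $\alpha$-sample from a distribution with unknown covariance $\Sigma$, runs in time $\widetilde O(n(d+1/\alpha))$, and outputs at most $8/\alpha$ vectors. With probability at least $1-\delta-10^{-\alpha n}$, the error is $O(\mathcal E(\Sigma,n,\alpha))$.*

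The running time is $\widetilde O(nd)$ for $\alpha\ge1/d$, which is the range treated in [DKKLT22]. For $\alpha<1/d$, a list of $O(\alpha^{-1}\log(1/\delta))$ random data points already attains the rate.

**Theorem 2.** *For every $C\ge1$ there is $c>0$ with the following property. Fix any nonzero $\Sigma\succeq0$, any $n$ and $\alpha\le1/4$, and any algorithm that outputs at most $C/\alpha$ vectors. The algorithm may depend on $\Sigma$. Then for some distribution with covariance $\preceq\Sigma$ and some adversary, the error exceeds $c\,\mathcal E(\Sigma,n,\alpha)$ with probability at least $3/4$.*

The table compares errors up to constants, for $k=1/\alpha\le d$, $n\ge dk$ and $\lambda_1=1$.

| Spectrum | [DKKLT22] | [CMY20, DKKLT21] | Theorem 1 |
|---|---|---|---|
| $\lambda_j=1$ | $\sqrt k\log k$ | $\sqrt k$ | $\sqrt k$ |
| $\lambda_j=j^{-\beta}$, fixed $\beta\in(0,1)$ | $\sqrt k\log k$ | $\sqrt k$ | $k^{(1-\beta)/2}$ |
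| $\lambda_j=1/j$ | $\sqrt k\log k$ | $\sqrt k$ | $\sqrt{\log k}$ |
| $(1,\frac1k,\dots,\frac1k)$ | $\sqrt k\log k$ | $\sqrt k$ | $1$ |

Theorem 1 follows from a statement about arbitrary datasets (Theorem 4): one list serves *all* large subsets at once, each at the accuracy given by its own covariance. The same tools apply to clustering.

**Theorem 3.** *Let $C$ be a large constant. Draw $n\ge Ck\log(k/\delta)$ samples from $\frac{1-\epsilon'}k\sum_{a\in[k]}\mathcal D_a+\epsilon'\mathcal D_{\rm adv}$, where $\epsilon'\le10^{-4}$ and $\mathcal D_{\rm adv}$ is arbitrary. Suppose the unknown means $\mu_a$ and covariances $\Sigma_a$ satisfy*
$$\|\mu_a-\mu_b\|>C\big(\mathcal E(\Sigma_a,n,1/k)+\mathcal E(\Sigma_b,n,1/k)\big)\qquad\text{for all }a\ne b.$$
*Then in time $\widetilde O(n(d+k))$ one can find $k$ disjoint clusters that, with probability $1-\delta$, classify $99\%$ of the samples correctly.*

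**Remark 1 (Prior work).** For $n\ge dk$ our separation is of order $\|\Sigma_a\|_{(k)}^{1/2}+\|\Sigma_b\|_{(k)}^{1/2}$. Writing $\sigma_a^2=\|\Sigma_a\|$, the separation in [DKKLT22] is $\sqrt k\log k\cdot\max_a\sigma_a$. The polynomial-time algorithm of [DKLP23] needs $\sqrt k(\sigma_a+\sigma_b)$. Those works also treat unequal weights, and [DKLP23] bounds the error on each cluster. Theorem 3 does neither.

### 1.2 Technical overview

Write $k=1/\alpha$, and let $m=\alpha n$ be the number of inliers.

#### 1.2.1 Prior approaches and their limitations

Multifilters [DKS18, DKK20, DKKLT22] split the data until each piece has covariance $\widetilde O(\sigma^2)$, and then lose a factor $\sqrt k$ in passing to the mean. Subspace methods [SCV18, DKKLT21] find an $O(k)$-dimensional subspace outside which the mean is known. In [DKKLT21] this takes $k$-PCA and a threshold set by $\sigma$.

For our rate, we must detect eigenvalues of size $\|\Sigma\|_{(k)}/k$. These can lie a factor $k$ below the largest eigenvalue of the inliers themselves, so the matrix powers used in [DKKLT22] do not see them. We also have no $\sigma$ from which to set a threshold.

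#### 1.2.2 Our techniques

**A scale for each point.** We never discard points. Instead, point $X_i$ receives a scale $v_i$, and we threshold the spectrum of $G=\sum_iX_iX_i^\top/v_i$ at $1$. We choose the scales so that only $O(k)$ eigenvalues pass the threshold, while every large set $S$ has average scale $O(m\|\Sigma_S\|_{(k)})$. Section 3 obtains ideal scales from a fixed point argument.

**Finding the scales.** We raise the scales of points with large leverage on the top eigenspace, and lower the others. The lowering makes the average scale of each $S$ obey a contracting recursion, so losses do not accumulate across rounds. A trace potential bounds the number of rounds by $O(\log^3n)$.

**Avoiding PCA.** After projecting out $2k$ well-chosen data points, every term of $G$ has norm at most $1$. Systems in $G+I$ can then be solved in nearly-linear time, and these solves implement the threshold. The outcome is a quickly computable distance between data points, under which greedy clustering yields the list.

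### 1.3 Related work

**Robust statistics.** With few outliers, the dimension-free Euclidean rates involve $\Sigma$ only through its trace and top eigenvalue [LM21, MZ23]. Ky Fan norms appear as an algorithmic device in [CMY20, DKKLT21, DKLP23], whose guarantees are stated in the operator norm. Our scores are a smooth version of the whitened scores of [DKKLT21]. Sketched scores and a trace potential that drops in every round follow [DHL19] and [DKKLT22], respectively. Lower bounds from overlapping components go back to [DKS18].

**Other ingredients.** Reweighting to equalize leverage underlies Tyler's estimator [Tyl87] and Lewis weights [CP15]. The shrinkage rule of Section 3 is of Efron–Morris type [EM72]. Spectral thresholding by ridge regression is due to [FMMS16]. Our solver is a preconditioned variance-reduced method in the style of [JZ13, GOS16, Der22]. Our greedy step is a sampled form of the density nets of [CDG06].

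### 1.4 Organization

Section 2 collects tools, and Section 3 is a warmup. Sections 4, 5 and 6 prove Theorems 1, 3 and 2, respectively.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$, and $\langle M,N\rangle=\operatorname{Tr}(MN)$. Scalar functions act on symmetric matrices through the spectrum.

The data are $X_1,\dots,X_n$. For $S\subseteq[n]$, let $\mathbb E_{i\in S}$ denote the average over $S$, and let $\mu_S,\Sigma_S$ be the empirical mean and covariance. For $M\succeq0$,
$$\mathbb E_{i\in S}\|X_i\|_M^2=\|\mu_S\|_M^2+\langle\Sigma_S,M\rangle,\qquad \mathbb E_{i,j\in S}\|X_i-X_j\|_M^2=2\langle\Sigma_S,M\rangle.\tag{1}$$

Running times count exact real arithmetic operations, including square roots. We assume $\delta\le1/2$, and $\widetilde O$ hides powers of $\log(nd/\delta)$ only. *With high probability* (w.h.p.) means with failure probability at most $(\delta/nd)^c$, for as large a constant $c$ as we wish. Our algorithms rely on $\widetilde O(1)$ such events, so all of them hold with probability $1-\delta$.

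### 2.2 Technical tools

**Fact 1 (Ky Fan's maximum principle).** If $\Sigma\succeq0$ and $0\preceq M\preceq I$, then $\langle\Sigma,M\rangle\le\max(1,\operatorname{Tr}M/k)\,\|\Sigma\|_{(k)}$.

**Fact 2 ([Ach03]).** A *sketch* $\Pi$ is a normalized random sign matrix with $\widetilde O(1)$ rows. W.h.p. it preserves the squared norms of any $n^2$ fixed vectors up to a factor $1\pm0.01$.

**Fact 3 ([Tro12]).** The average of $b$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $K$ lies between $\frac12I$ and $\frac32I$, except with probability $2de^{-b/(12K)}$.

**Fact 4 ([Bha97, Chapter V]).** Let $\phi$ be smooth, and let $G,\Delta$ be symmetric with $G_s=G+s\Delta$. The first derivative of $\operatorname{Tr}\phi(G_s)$ is $\langle\phi'(G_s),\Delta\rangle$. In an eigenbasis of $G_s$ with eigenvalues $x_j$, the second derivative is $\sum_{j,l}\frac{\phi'(x_j)-\phi'(x_l)}{x_j-x_l}\Delta_{jl}^2$. The quotient means $\phi''(x_j)$ when $x_j=x_l$.

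**Fact 5 ([Tre13, Theorem 8.2]).** Suppose a function is analytic and bounded by $2$ within complex distance $\epsilon$ of $[-1,1]$. Then its Chebyshev interpolant of degree $J$ has error at most $8\epsilon^{-1}(1+\epsilon)^{-J}$ on $[-1,1]$.

Our first lemma bounds the mean of a set in terms of its scales.

**Lemma 1.** *Let $Y_i=\sqrt{v_i}\,a_i$ with $v_i\ge0$, and let $G=\sum_ia_ia_i^\top$. If $\chi(x)\ge0$ and $x\chi(x)\le1$ for all $x\ge0$, then every nonempty $S$ satisfies*
$$\|\mathbb E_{i\in S}Y_i\|^2_{\chi(G)}\le\tfrac1{|S|}\,\mathbb E_{i\in S}v_i .$$

*Proof.* Let $A$ have rows $a_i^\top$. Then $\mathbb E_{i\in S}Y_i=A^\top c$, where $c_i=\sqrt{v_i}/|S|$ on $S$ and $c_i=0$ elsewhere. The nonzero eigenvalues of $A\chi(G)A^\top$ have the form $x\chi(x)$. So the left side is at most $\|c\|^2$. ∎

The second lemma passes from a distribution to a set. It is a dimension-free form of [CSV17, Proposition B.1], and likewise uses the barrier method of [BSS12].

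**Lemma 2.** *Let $X_1,\dots,X_m$ be i.i.d. with mean $\mu$ and covariance $\Sigma$, and let $\epsilon\in(0,1)$. There is a set $S\subseteq[m]$ such that $m-|S|$ is stochastically dominated by $\mathrm{Bin}(m,\epsilon)$, and $\|X_i-\mu\|^2\le\frac3\epsilon\operatorname{Tr}\Sigma$ for all $i\in S$. Whenever $|S|\ge m/2$, every $k\ge1$ satisfies*
$$\|\Sigma_S\|_{(k)}+\|\mu_S-\mu\|^2\le\tfrac{12}\epsilon\big(\|\Sigma\|_{(k)}+\min(1,k/m)\operatorname{Tr}\Sigma\big).$$

*Proof.* Assume $\mu=0$ and $\Sigma\neq0$, and put $\theta=3/\epsilon$. We process the samples in order, maintaining $U\succ0$ with $\operatorname{Tr}(\Sigma U^{-1})\le1/\theta$. Initially $U=\theta\operatorname{Tr}(\Sigma)I$.

At each step let $V=U+\theta\Sigma$ and
$$\Gamma:=\operatorname{Tr}\big(\Sigma(U^{-1}-V^{-1})\big)=\theta\operatorname{Tr}(\Sigma U^{-1}\Sigma V^{-1})\ge\theta\operatorname{Tr}(\Sigma V^{-1}\Sigma V^{-1})>0.$$
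Accept the next sample $X$ into $S$ if
$$X^\top V^{-1}X+\frac{X^\top V^{-1}\Sigma V^{-1}X}{\Gamma}+\frac{\|X\|^2}{\theta\operatorname{Tr}\Sigma}<1.$$
Each term has conditional expectation at most $1/\theta$. So the conditional probability of rejection is at most $\epsilon$.

Replace $U$ by $V$ on rejection, and by $V-XX^\top$ on acceptance. The latter is positive definite, and by Sherman–Morrison its potential exceeds that of $V$ by
$$\frac{X^\top V^{-1}\Sigma V^{-1}X}{1-X^\top V^{-1}X}\le\Gamma.$$
Thus the invariant persists.

At the end, $U\succ0$ gives $\sum_{i\in S}X_iX_i^\top\preceq\theta(m\Sigma+\operatorname{Tr}(\Sigma)I)$. Suppose $|S|\ge m/2$, and put $W=\Sigma_S+\mu_S\mu_S^\top$. Then $\|W\|_{(k)}\le2\theta(\|\Sigma\|_{(k)}+\frac km\operatorname{Tr}\Sigma)$, and also $\|W\|_{(k)}\le\operatorname{Tr}W\le\theta\operatorname{Tr}\Sigma$. Each of $\|\Sigma_S\|_{(k)}$ and $\|\mu_S\|^2$ is at most $\|W\|_{(k)}$. ∎

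## 3 Warmup: one linear map denoises every large subset

The following statement is not used later, but it shows where the Ky Fan norm comes from.

**Proposition 1.** *For any $X_1,\dots,X_n$ and $m\le n$, there is a matrix $0\preceq M\preceq I$ with $\operatorname{Tr}M\le n/m$ such that all $S$ with $|S|\ge m$ satisfy*
$$\mathbb E_{i\in S}\|MX_i-\mu_S\|^2\le\langle\Sigma_S,M\rangle\le\|\Sigma_S\|_{(\lceil n/m\rceil)}.$$

*Proof.* Let $\psi_0(x)=1-1/\max(x,1)$. Then $x(1-\psi_0)\le1$ and $x\psi_0(1-\psi_0)=\psi_0$. For positive scales $v$, put
$$G=\sum_iX_iX_i^\top/v_i,\qquad M=\psi_0(G),\qquad F=M-M^2.$$
Fix $\zeta>0$. The continuous map $v\mapsto(\zeta+m\|X_i\|_F^2)_i$ sends the box $[\zeta,\zeta+m\max_i\|X_i\|^2]^n$ into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $\operatorname{Tr}M=\langle G,F\rangle=\sum_i\|X_i\|_F^2/v_i\le n/m$. By Lemma 1 and (1),
$$\|\mu_S\|_{I-M}^2\le\tfrac1m\mathbb E_{i\in S}v_i\le\zeta+\|\mu_S\|_F^2+\langle\Sigma_S,F\rangle.$$
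Since $I-M-F=(I-M)^2$, we obtain
$$\mathbb E_{i\in S}\|MX_i-\mu_S\|^2=\|(I-M)\mu_S\|^2+\langle\Sigma_S,M^2\rangle\le\zeta+\langle\Sigma_S,M\rangle.$$
Take a limit point of $M$ as $\zeta\to0$, and apply Fact 1. ∎

## 4 Fast covariance-adaptive list decoding

Until Section 4.6, fix an integer $m\le n$, and put $k=\lceil n/m\rceil$ and $\rho(S)=\|\Sigma_S\|_{(k)}^{1/2}$. Call $S$ *admissible* if $m\le|S|\le2m$. None of the random events below refers to a particular $S$, so all conclusions hold for all admissible sets simultaneously.

### 4.1 Reducing list decoding to a faithful distance

A *distance* is a symmetric function $D:[n]^2\to\mathbb R_{\ge0}$ obeying the triangle inequality. We allow $D(i,i)>0$. For sets, define $D(B,B')=(\mathbb E_{i\in B,j\in B'}D(i,j)^2)^{1/2}$. This extension also obeys the triangle inequality, by Minkowski's inequality.

**Definition 2.** A distance is *$m$-faithful* if, for an absolute constant $C_0$:

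- **(D1)** $D(S,S)\le C_0\,\rho(S)$ for all admissible $S$;
- **(D2)** $\|\mu_B-\mu_{B'}\|\le4D(B,B')$ whenever $|B|,|B'|\ge m/2$.

Sections 4.2 to 4.5 prove the following.

**Proposition 2.** *In time $\widetilde O(nd)$ one can construct a distance that is $m$-faithful w.h.p. and can be evaluated in time $\widetilde O(1)$ per pair.*

Given $D$ and an integer $h\le n$, let $N_i$ consist of the $h$ indices nearest to $i$, with ties broken by index. Let $R_i=\max_{j\in N_i}D(i,j)$.

> **Algorithm 1:** $\mathsf{Cover}(D,h)$
> 1. Sample $\widetilde O(n/h)$ uniform indices $c$, and compute $N_c$ and $R_c$ for each.
> 2. Scan them by increasing $R_c$. Output $N_c$ as a *group* if it is disjoint from all earlier groups.

**Lemma 3.** *$\mathsf{Cover}$ uses $\widetilde O(n^2/h)$ time and evaluations of $D$, and outputs at most $n/h$ disjoint groups of size $h$. W.h.p., for every $i$, some group lies entirely within distance $7R_i$ of $i$.*

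*Proof.* Only the last claim needs an argument. W.h.p. every $N_i$ contains a sampled index $c$. All of $N_i$ is within $2R_i$ of $c$, so $R_c\le2R_i$. Some group $N_{c'}$ with $R_{c'}\le R_c$ meets $N_c$, possibly $N_c$ itself. Hence every $j\in N_{c'}$ has $D(i,j)\le R_i+R_c+2R_{c'}\le7R_i$. ∎

For $h=\lceil m/2\rceil$ and $|S|\ge m$, Markov's inequality gives
$$R_i\le\sqrt2\,D(i,S)\qquad\text{for all }i.\tag{2}$$

**Lemma 4.** *Let $D$ be $m$-faithful. W.h.p., for every admissible $S$, $\mathsf{Cover}(D,\lceil m/2\rceil)$ outputs a group $B$ with $\|\mu_B-\mu_S\|\le44C_0\,\rho(S)$.*

*Proof.* Choose $i\in S$ with $D(i,S)\le D(S,S)$. By Lemma 3 and (2), some group $B$ has $D(i,B)\le10D(S,S)$. So $D(B,S)\le11D(S,S)$, and (D1) and (D2) finish the proof. ∎

If $k\ge\min(m,d)$, Proposition 2 is immediate. Each admissible $\Sigma_S$ then has rank at most $2k$, so $\operatorname{Tr}\Sigma_S\le2\rho(S)^2$. By (1), Fact 2 and convexity of the norm, the sketched Euclidean distance
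$$D_0(i,j):=\|\Pi(X_i-X_j)\|$$
is faithful. Through Section 4.5 we therefore assume $k<\min(m,d)$. Then $k^2\le km\le2n$, so
$$nk+dk^2+k^3=O(nd).\tag{3}$$

### 4.2 Initial scales

Run $\mathsf{Cover}(D_0,\lceil m/2\rceil)$, and take one point from each group as an *anchor*. There are at most $2k$ anchors. Let $Q$ be the orthogonal projection onto the complement of their linear span. Let $\pi(i)$ be the anchor nearest to $i$ under $D_0$, and put $u_i=\|X_i-X_{\pi(i)}\|^2$.

By (3), computing all $u_i$ and an orthonormal basis of the span takes time $\widetilde O(nd)$. Afterwards $Q$ can be applied to a vector in time $O(dk)$.

**Lemma 5.** *All $i$ satisfy $\|QX_i\|^2\le u_i$. W.h.p., all admissible $S$ satisfy $\frac1m\mathbb E_{i\in S}u_i=O(\rho(S)^2)$.*

*Proof.* The first claim holds because $QX_{\pi(i)}=0$. Lemma 3, (2) and Fact 2 give $u_i=O(\mathbb E_{j\in S}\|X_i-X_j\|^2)$. Hence $\mathbb E_{i\in S}u_i=O(\operatorname{Tr}\Sigma_S)$ by (1). Since $\Sigma_S$ has rank at most $2m$, its trace is at most $2m\rho(S)^2$. ∎

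### 4.3 Balancing the scales

Let $p$ be the least even integer with $p\ge\log_2n+4$, and define
$$\psi(x)=\frac{x^p}{1+x^p},\qquad f(x)=\frac{x^{p-1}}{1+x^p},\qquad\phi(x)=\frac1p\log(1+x^p).$$
Thus $\psi$ is a smooth threshold at $1$, $xf=\psi$, and $\phi'=f$. For $x\ge0$,
$$f\le1,\qquad x(1-\psi)\le1,\qquad f\le2\psi+x/n,\qquad\psi(cx)\le c^p\psi(x)\ \text{ for }c\ge1.\tag{4}$$
For the third inequality, consider $x\ge1/2$ and $x<1/2$ separately. Also,
$$\psi/p\le\phi\le2\log(2n)\,\psi\qquad\text{on }[0,n].\tag{5}$$
The left side uses $\log(1+y)\ge y/(1+y)$, and the right side follows by considering $x\le1$ and $x>1$ separately.

For scales $v_i\ge u_i$, define $a_i=QX_i/\sqrt{v_i}$, with $a_i=0$ if $v_i=0$. By Lemma 5, $QX_i=\sqrt{v_i}\,a_i$ and $\|a_i\|\le1$ in all cases. Put
$$G=\sum_ia_ia_i^\top,\qquad\ell_i=\|a_i\|^2_{f(G)},\qquad\kappa=\sum_i\ell_i=\operatorname{Tr}\psi(G),$$
$$M=I-Q+\psi(G),\qquad r_i=\sqrt{v_i/m}.$$
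Note that $\operatorname{Tr}G\le n$. The matrices $G$, $f(G)$ and $\psi(G)$ are supported on the range of $Q$, so $0\preceq M\preceq I$. We prove the next lemma in Section 4.5.

**Lemma 6.** *Given $v\ge u$, in time $\widetilde O(nd)$ one can compute w.h.p.:*

*(a) numbers $\tilde\ell_i$ with $|\tilde\ell_i-\ell_i|\le(\ell_i+1/n)/100$;*

*(b) vectors $y_i$ of dimension $\widetilde O(1)$ with*
$$\big|\|y_i-y_j\|-\|X_i-X_j\|_M\big|\le0.01\|X_i-X_j\|_M+r_i+r_j.$$

> **Algorithm 2:** $\mathsf{Balance}$
>
> Set $v=u$ and $\eta=1/(50p)$. Repeat:
> 1. Compute the $\tilde\ell_i$ and their sum $\tilde\kappa$. If $\tilde\kappa\le30k$, return $v$.
> 2. Call $i$ *heavy* if $\tilde\ell_i\ge\tilde\kappa/(5n)$, and *light* otherwise.
> 3. Set $v_i\gets(1+\eta)v_i$ for heavy $i$, and $v_i\gets(1-\eta)v_i+\eta u_i$ for light $i$.

The update preserves $v\ge u$. In the rest of this subsection, assume that every call to Lemma 6(a) succeeds. Then $|\tilde\kappa-\kappa|\le(\kappa+1)/100$, so $\kappa\le31k$ on termination. In a round that performs an update, $\kappa\ge29k$ and $|\tilde\kappa-\kappa|\le\kappa/50$. Consequently,
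$$\ell_i\ge\frac\kappa{6n}\ \text{ for heavy }i,\qquad\ell_i\le\frac\kappa{4n}\ \text{ for light }i.\tag{6}$$

We first show that no admissible set acquires large scales, however many rounds are run.

**Lemma 7.** *Throughout $\mathsf{Balance}$, every admissible $S$ has $\frac1m\mathbb E_{i\in S}v_i=O(\rho(S)^2)$.*

*Proof.* Let $t=\frac1m\mathbb E_{i\in S}v_i$, with initial value $t_0$, and write $\rho=\rho(S)$. Primes denote values after an update. Since $v_i\ell_i=\|QX_i\|^2_{f(G)}$, (6) shows that every $i$, heavy or light, satisfies
$$v_i'\le(1-\eta)v_i+\eta u_i+\frac{12\eta n}\kappa\|QX_i\|^2_{f(G)}.$$
By (4), $f(G)\preceq I$ and $\operatorname{Tr}f(G)\le2\kappa+1\le3\kappa$. So (1), Lemma 1 and Fact 1 give
$$\mathbb E_{i\in S}\|QX_i\|^2_{f(G)}=\|Q\mu_S\|^2_{f(G)}+\langle\Sigma_S,f(G)\rangle\le t+\frac{3\kappa}k\rho^2.$$
Using $n/m\le k$ and $\kappa\ge29k$,
$$t'\le(1-\eta)t+\eta t_0+\frac{12\eta k}\kappa\Big(t+\frac{3\kappa}k\rho^2\Big)\le\Big(1-\frac\eta2\Big)t+\eta(t_0+36\rho^2).$$
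By induction $t\le2t_0+72\rho^2$, and Lemma 5 bounds $t_0$. ∎

**Lemma 8.** *$\mathsf{Balance}$ stops after $O(\log^3(2n))$ rounds.*

*Proof.* We track $\Phi=\operatorname{Tr}\phi(G)$. Put $\theta=\eta/(1-\eta)$. An update changes $G$ by $\Delta=\sum_ic_ia_ia_i^\top$, where $c_i=-\eta/(1+\eta)$ for heavy $i$ and $0\le c_i\le\theta$ for light $i$. Let $G_s=G+s\Delta$ and $\Phi(s)=\operatorname{Tr}\phi(G_s)$ for $s\in[0,1]$.

*First derivative.* By (6), the light scores sum to at most $\kappa/4$. Hence
$$\Phi'(0)=\sum_ic_i\ell_i\le-\frac{3\eta\kappa}{4(1+\eta)}+\frac{\theta\kappa}4\le-0.49\,\eta\kappa.$$

*Second derivative.* We have $-\theta G\preceq\Delta\preceq\theta G$ and $G_s\succeq(1-\theta)G$. So $\Delta=G_s^{1/2}EG_s^{1/2}$ for a symmetric $E$ with $\|E\|\le\theta/(1-\theta)$.

For $x>y\ge0$, (4) gives $\psi(y)\ge(y/x)^p\psi(x)\ge(1-p\frac{x-y}x)\psi(x)$. Therefore
$$xy\,\frac{f(x)-f(y)}{x-y}=\frac{y\psi(x)-x\psi(y)}{x-y}\le x\,\frac{\psi(x)-\psi(y)}{x-y}\le p\,\psi(x),$$
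and this extends to $x=y$ by continuity. In an eigenbasis of $G_s$ we have $\Delta_{jl}^2=x_jx_lE_{jl}^2$. By Fact 4,
$$\Phi''(s)\le p\sum_{j,l}\big(\psi(x_j)+\psi(x_l)\big)E_{jl}^2\le2p\|E\|^2\operatorname{Tr}\psi(G_s).$$
Since $G_s\preceq(1+\theta)G$, monotonicity of eigenvalues and (4) give $\operatorname{Tr}\psi(G_s)\le(1+\theta)^p\kappa$. Thus $\Phi''(s)\le3p\eta^2\kappa=0.06\,\eta\kappa$.

*Counting rounds.* By Taylor's theorem, each update lowers $\Phi$ by at least $0.4\eta\kappa$. By (5), this is at least $\eta\Phi/(5\log2n)$. Initially $\Phi\le\operatorname{Tr}G\le n$, because $\phi'\le1$. Before any update, $\Phi\ge\kappa/p\ge1/p$. So there are $O(p\log(2n)\log(np))$ rounds. ∎

### 4.4 Constructing the distance

*Proof of Proposition 2.* Compute the anchors, run $\mathsf{Balance}$, and apply Lemma 6(b) to the final scales. By Lemmas 6 and 8 this takes time $\widetilde O(nd)$. Define the distance $D(i,j)=\|y_i-y_j\|+2r_i+2r_j$. Then
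$$0.99\|X_i-X_j\|_M+r_i+r_j\le D(i,j)\le1.01\|X_i-X_j\|_M+3r_i+3r_j.\tag{7}$$

For (D1), note that $\operatorname{Tr}M\le2k+31k$. By (7), (1), Fact 1 and Lemma 7,
$$D(S,S)\le1.01\sqrt{2\langle\Sigma_S,M\rangle}+6\big(\mathbb E_{i\in S}r_i^2\big)^{1/2}=O(\rho(S)).$$

For (D2), write
$$\|\mu_B-\mu_{B'}\|\le\|\mu_B-\mu_{B'}\|_M+\|\mu_B\|_{I-M}+\|\mu_{B'}\|_{I-M}.$$
The first term is at most $D(B,B')/0.99$, by convexity and (7). Next, $I-M=Q(I-\psi(G))Q$. So Lemma 1 with $\chi=1-\psi$, followed by (7), gives
$$\|\mu_B\|^2_{I-M}\le\frac m{|B|}\,\mathbb E_{i\in B}r_i^2\le2D(B,B')^2.$$
The same bound holds for $B'$, and $1/0.99+2\sqrt2<4$. ∎

### 4.5 Runtime analysis

Let $A$ have rows $a_i^\top$. We never form $A$. A product with $A$ or $A^\top$ costs $O(nd)$, by applying $Q$ and the rescaled data matrix in turn.

**Lemma 9.** *Given $y$ and $\xi=1/\mathrm{poly}(nd/\delta)$, in time $\widetilde O(nd)$ one can compute w.h.p. a vector within $\xi\|y\|$ of $(G+I)^{-1}y$.*

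*Proof.* Put $H=G+I$, $x^*=H^{-1}y$ and $\gamma=n/k\ge1$. A *batch* is a matrix $\widehat G=\frac nb\sum_{j\le b}a_{i_j}a_{i_j}^\top$ with independent uniform indices $i_j$. We take $b=\widetilde O(k)$ with $b\ge16k$.

*Preconditioner.* For a uniform index $i$, the matrix $(G+\gamma I)^{-1/2}(na_ia_i^\top+\gamma I)(G+\gamma I)^{-1/2}$ has mean $I$ and norm at most $k+1$. Draw one batch and let $P=2(\widehat G+\gamma I)$. By Fact 3, w.h.p.
$$H\preceq P\preceq3\gamma H,\qquad P\succeq2\gamma I.$$
Fix such a $P$.

*One epoch.* Start from $x_0=0$, and with fresh batches set
$$x_{j+1}=x_j-P^{-1}\big((\widehat G_j+I)x_j-y\big).$$
Since $\|a_i\|\le1$, every fixed $x$ satisfies $\mathbb E\|(\widehat G_j-G)x\|^2\le\frac nb\|x\|_G^2$. Let $e_j=x_j-x^*$. Conditioning on $x_j$,
$$\begin{aligned}\mathbb E\|e_{j+1}\|_P^2&=\|e_j\|_P^2-2\|e_j\|_H^2+\|He_j\|_{P^{-1}}^2+\mathbb E\|(\widehat G_j-G)x_j\|^2_{P^{-1}}\\&\le\|e_j\|_P^2-\|e_j\|_H^2+\tfrac k{2b}\|x_j\|_H^2\\&\le\|e_j\|_P^2-\tfrac{15}{16}\|e_j\|_H^2+\tfrac1{16}\|x^*\|_H^2.\end{aligned}$$
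Sum over $j<\lceil12\gamma\rceil$, and use $\|e_0\|_P^2\le3\gamma\|x^*\|_H^2$. By convexity, the average $\bar x$ of these iterates has $\mathbb E\|\bar x-x^*\|_H^2\le\frac13\|x^*\|_H^2$.

*Refinement.* Repeat on the exact residual. Each epoch divides the expected squared $H$-norm error by $3$. Since $H\succeq I$ and $\|x^*\|_H\le\|y\|$, Markov's inequality shows that $\widetilde O(1)$ epochs suffice.

*Cost.* By the Woodbury identity, $P^{-1}$ can be applied in time $\widetilde O(dk)$ after $\widetilde O(dk^2+k^3)$ preprocessing. A batch can also be applied in time $\widetilde O(dk)$. An epoch has $O(n/k)$ steps, so (3) gives the claimed time. ∎

*Proof of Lemma 6.* Let $g(x)=x^{p/2-1}/\sqrt{1+x^p}$, so that $f=xg^2$ and $\psi=x^2g^2$. We first show how to compute $g(G)y$ within $\xi\|y\|$ in time $\widetilde O(nd)$, for any $\xi=1/\mathrm{poly}(nd/\delta)$.

*Polynomial approximation.* The matrix $Z=I-2(G+I)^{-1}$ has norm at most $1$, and $g(G)=\hat g(Z)$ for
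$$\hat g(z)=\frac{(1-z)(1+z)^{p/2-1}}{\sqrt{(1+z)^p+(1-z)^p}}.$$
Let $z_0\in[-1,1]$, $w=1+|z_0|$ and $|z-z_0|\le1/(8p)$. Each of $(1\pm z)^p$ differs from its value at $z_0$ by at most $(e^{1/8}-1)w^p\le w^p/7$. So the radicand has real part at least $5w^p/7$, while the numerator has modulus at most $e^{1/16}w^{p/2}$. Thus $\hat g$ is analytic and bounded by $2$ in this region.

By Fact 5, a polynomial of degree $J=\widetilde O(1)$ approximates $\hat g$ within $\xi/2$ on $[-1,1]$. It is bounded by $3$ there, so its Chebyshev coefficients are at most $6$ in absolute value.

*Inexact evaluation.* Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Compute the vectors $T_j(Z)y$ by the three-term recurrence, using Lemma 9 for each product with $Z$. An error $e$ made in one step contributes $U_l(Z)e$ after $l$ further steps, and $\|U_l(Z)\|\le l+1$.

Make each step accurate to $\xi/(50J^3)$ times the norm of the vector being multiplied. By induction, all computed vectors have norm at most $2\|y\|$ and error at most $\xi\|y\|/(25J)$. The total error is below $\xi\|y\|$.

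*Part (a).* We have $\ell_i=\|Ag(G)a_i\|^2\le1$. Draw a sketch $\Pi$, and apply the procedure to the $\widetilde O(1)$ rows of $\Pi A$, whose norms are polynomially bounded. This approximates $\Pi Ag(G)$ to any inverse-polynomial accuracy in operator norm. Multiply the result by $A^\top$, and let $\tilde\ell_i$ be the squared norm of column $i$. Fact 2 and $\|a_i\|\le1$ give the claim.

*Part (b).* Let $z_i=(I-Q)X_i+Gg(G)QX_i$. The two summands lie in orthogonal subspaces, so $\|z_i-z_j\|=\|X_i-X_j\|_M$. Draw a new sketch $\Pi$. Applying the procedure to the rows of $\Pi G$ gives a matrix $W$ with $\|W-\Pi Gg(G)\|\le m^{-1/2}$. Put $y_i=(\Pi(I-Q)+WQ)X_i$. Then $\|y_i-\Pi z_i\|\le\|QX_i\|/\sqrt m\le r_i$, and Fact 2 gives the claim. ∎

### 4.6 Full algorithm

> **Algorithm 3:** $\mathsf{ListDecode}(T,\alpha,\delta)$
>
> For each $m=2^j\lceil\alpha n\rceil\le n$ with $j\ge0$, in decreasing order:
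> 1. Construct an $m$-faithful distance $D$.
> 2. Append the means of the groups of $\mathsf{Cover}(D,\lceil m/2\rceil)$ to the list.

**Theorem 4.** *On any $n$ points, $\mathsf{ListDecode}$ runs in time $\widetilde O(n(d+1/\alpha))$ and outputs at most $4/\alpha$ vectors. With probability $1-\delta$, for every $S$ with $|S|\ge\alpha n$, one of the first $8n/|S|$ vectors is within*
$$O\Big(\|\Sigma_S\|^{1/2}_{(\lceil n/|S|\rceil)}\Big)$$
*of $\mu_S$.*

*Proof.* The running time follows from Proposition 2 and Lemma 3, since the means of disjoint groups cost $O(nd)$ per level. Level $m$ adds at most $2n/m$ vectors. So the list has at most $4n/m\le4/\alpha$ entries after that level.

Given $S$, take the level with $m\le|S|<2m$. Then $4n/m\le8n/|S|$ and $\lceil n/m\rceil\le2\lceil n/|S|\rceil$. Apply Lemma 4 and the inequality $\|\cdot\|_{(2l)}\le2\|\cdot\|_{(l)}$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the inliers with $\epsilon=1/400$. The resulting set has $|S|\ge\alpha n/2$, except with probability $2^{\alpha n}\epsilon^{\alpha n/2}=10^{-\alpha n}$. Then $\lceil n/|S|\rceil\le2\lceil1/\alpha\rceil$, so
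$$\|\Sigma_S\|_{(\lceil n/|S|\rceil)}+\|\mu_S-\mu\|^2=O(\mathcal E(\Sigma,n,\alpha)^2).$$
Now use Theorem 4 with parameter $\alpha/2$. ∎

When $\alpha<1/d$ we have $\mathcal E^2\ge\operatorname{Tr}\Sigma$, so every point of this set $S$ is within $O(\mathcal E)$ of $\mu$. This justifies the remark on random sampling after Theorem 1.

## 5 Clustering mixture models

In this section $k$ is the number of components. Set $\epsilon=10^{-3}$, $m=\lceil(1-\epsilon)n/k\rceil$ and $h=\lceil(1-\epsilon)m\rceil$. The algorithm constructs an $m$-faithful distance $D$, runs $\mathsf{Cover}(D,h)$, and returns any $k$ of the groups. This takes time $\widetilde O(n(d+k))$.

*Proof of Theorem 3.* Apply Lemma 2, with parameter $\epsilon/4$, to the first $\lceil(1-\epsilon/2)n/k\rceil$ samples of each component. By Chernoff bounds, with probability $1-\delta/2$ each component has that many samples and loses at most an $\epsilon/2$ fraction of them. We obtain disjoint admissible sets $S_1,\dots,S_k$.

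Put $\rho_a=\|\Sigma_{S_a}\|_{(\lceil n/m\rceil)}^{1/2}$ and $t_a=C_0\rho_a/\sqrt\epsilon$. Since $\lceil n/m\rceil\le2k$, Lemma 2 gives $\rho_a+\|\mu_{S_a}-\mu_a\|=O(\mathcal E(\Sigma_a,n,1/k))$. For $C$ large, it follows that
$$\|\mu_{S_a}-\mu_{S_b}\|>32(t_a+t_b)\qquad\text{for all }a\ne b.\tag{8}$$

Assume that Proposition 2 and Lemma 3 succeed, which has probability $1-\delta/2$. By (D1), some $i_a\in S_a$ has $D(i_a,S_a)\le C_0\rho_a$. By Markov's inequality, the *core* $K_a=\{j\in S_a:D(i_a,j)\le t_a\}$ has at least $h$ elements. Lemma 3 then gives a group $B_a$ within distance $7t_a$ of $i_a$.

Suppose $B_a$ met $B_b\cup K_b$ for some $b\ne a$. Then $D(i_a,i_b)\le7(t_a+t_b)$, so $D(S_a,S_b)\le8(t_a+t_b)$. By (D2) this contradicts (8). Hence the $B_a$ are $k$ distinct groups, and every point of $B_a\setminus K_a$ lies outside all the cores.

At most $n-kh\le2\epsilon n$ points lie outside the cores. So $\sum_a|B_a\cap K_a|\ge kh-2\epsilon n\ge(1-4\epsilon)n$. Keeping only $k$ groups discards at most $n-kh$ further points. Thus, after relabeling, at least $(1-6\epsilon)n>0.99n$ points are classified correctly. ∎

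## 6 A matching lower bound for every covariance

Let $k=\lceil1/\alpha\rceil$, $m=\alpha n$ and $K=\|\Sigma\|_{(k)}$. Assume $\Sigma$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_j=0$ for $j>d$. Fix an algorithm with list size at most $C/\alpha$. Say that error $\Delta$ is *forced* if, on some instance allowed in Theorem 2, the error exceeds $\Delta$ with probability at least $3/4$.

Throughout, $b$ is a sufficiently large integer depending only on $C$, and constants in $\Omega(\cdot)$ may depend on $C$.

### 6.1 The Ky Fan term

**Lemma 10.** *Let $\mathcal T,\mathcal D_1,\dots,\mathcal D_N$ be distributions, with $N\ge20C/\alpha$ and $\mathcal T\ge2\alpha\mathcal D_a$ as measures for every $a$. Suppose the $\mathcal D_a$ have covariance $\preceq\Sigma$ and means at pairwise distance at least $3\Delta>0$. Then error $\Delta$ is forced.*

*Proof.* Run the algorithm on $n$ independent samples from $\mathcal T$. Each output is within $\Delta$ of at most one mean. So for some $a$, the list comes within $\Delta$ of the mean of $\mathcal D_a$ with probability at most $1/20$.

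Write $\mathcal T=2\alpha\mathcal D_a+(1-2\alpha)\mathcal O$. With probability at least $1-e^{-m/4}>1/5$, at least $m$ samples come from the first part. Conditioned on this event, the input is an $\alpha$-sample from $\mathcal D_a$, and the success probability is at most $1/4$. ∎

**Lemma 11.** *Error $\Omega(\sqrt K)$ is forced.*

*Proof.* *One dominant eigenvalue.* Suppose $\lambda_1\ge K/(4b)$. Put $w=\sqrt{\lambda_1}$ and $N=\lceil20C/\alpha\rceil$. On the first axis, let $\mathcal T$ be uniform on $[0,w/(2\alpha)]$. Let $\mathcal D_a$ be uniform on the interval of length $w$ starting at $aw/(4\alpha N)$. These intervals lie in the support of $\mathcal T$ because $\alpha\le1/4$, so Lemma 10 applies. From now on, assume $\lambda_1<K/(4b)$.

*Choosing blocks.* Let $N_0=k$ and $N_{s+1}=\lfloor\sqrt{N_s}\rfloor$. Let $I_s$ be the block of coordinates in $(N_{s+1},N_s]$, and put $\tau_s=\sum_{j\in I_s}\lambda_j$. Every $j\in I_s$ has $\lambda_j\le K/j\le K/\sqrt{N_s}$.

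Call $s$ *usable* if $N_s\ge b$ and $\tau_s\ge32K\log N_s/\sqrt{N_s}$. For large $b$, the coordinates in $[k]$ outside usable blocks contribute at most
$$b\lambda_1+32K\sum_{s:N_s\ge b}\frac{\log N_s}{\sqrt{N_s}}\le\frac K2.$$
Also $\prod_{s\ge1}N_s\le k^{1/2+1/4+\cdots}\le k$. Taking either $\{0\}$ or the set of usable $s\ge1$, we get a family $\mathcal F$ of usable blocks with
$$\tau:=\sum_{s\in\mathcal F}\tau_s\ge K/4,\qquad N':=\prod_{s\in\mathcal F}N_s\le k.$$

*One block.* Fix $s\in\mathcal F$, and let $\Sigma_s$ be the restriction of $\Sigma$ to $I_s$. Draw vectors $w_1,\dots,w_{N_s}$ with independent entries $\pm\sqrt{\lambda_j}$, for $j\in I_s$. By Hoeffding's inequality, for $i\ne i'$,
$$\Pr\big[\|w_i-w_{i'}\|^2<\tau_s\big]\le\exp\Big(-\frac{\tau_s}{8\max_{j\in I_s}\lambda_j}\Big)\le N_s^{-4}.$$
A random sign matrix with at most $N_s$ rows and columns has norm $O(\sqrt{N_s})$ with probability at least $1/2$ [Ver18, Theorem 4.4.5]. So we can fix vectors with all pairwise squared distances at least $\tau_s$ and with $\sum_iw_iw_i^\top\preceq C_1N_s\Sigma_s$, for an absolute constant $C_1$.

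Put $\epsilon_s=b\tau_s/(2\tau)$ and $\pi_s=\epsilon_s/N_s\le1/2$. Let $A\subseteq[N_s]$ contain each index independently with probability $\pi_s$, and consider the random vector
$$(C_1\epsilon_s)^{-1/2}\sum_{i\in A}w_i.$$
Let $\mathcal T_s$ be its law given $A\ne\emptyset$, and $\mathcal D_{s,i}$ its law given $i\in A$. These laws have three properties.

1. Each $\mathcal D_{s,i}$ has covariance at most $\frac{\pi_s}{C_1\epsilon_s}\sum_lw_lw_l^\top\preceq\Sigma_s$.
2. Their means have pairwise squared distance at least $\frac{(1-\pi_s)^2\tau_s}{C_1\epsilon_s}\ge\frac K{8C_1b}$.
3. $\mathcal T_s\ge\frac{1+\epsilon_s/4}{N_s}\,\mathcal D_{s,i}$.

For the third, note that $\Pr[i\in A\mid A\neq\emptyset]=\mathbb E[\,|A|\mid A\ne\emptyset]/N_s$. Given $A\ne\emptyset$, the least element of $A$ has a decreasing mass function, so its mean is at most $(N_s+1)/2$. Later indices are still included independently. Hence $\mathbb E[\,|A|\mid A\ne\emptyset]\ge1+\pi_s(N_s-1)/2\ge1+\epsilon_s/4$.

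*Combining the blocks.* Take products over $s\in\mathcal F$, setting all other coordinates to zero. This gives $N'$ distributions $\mathcal D$ with covariance $\preceq\Sigma$ and means $\Omega(\sqrt K)$ apart. Since $\prod_s(1+\epsilon_s/4)\ge b/8$, each satisfies $\bigotimes_s\mathcal T_s\ge\frac b{8N'}\mathcal D$.

Finally, let $\mathcal T$ be the uniform mixture of $\lfloor b/(16\alpha N')\rfloor$ widely separated translates of $\bigotimes_s\mathcal T_s$. There is at least one translate, because $\alpha N'\le2$. We now have at least $b/(32\alpha)$ translated distributions $\mathcal D$, each with $\mathcal T\ge2\alpha\mathcal D$. Lemma 10 applies. ∎

### 6.2 The finite-sample term

**Lemma 12.** *If $\operatorname{Tr}\Sigma>bK$, then error $\Omega\big(\sqrt{\min(1,1/(\alpha^2n))\operatorname{Tr}\Sigma}\big)$ is forced.*

*Proof.* *A design.* Let $x=\min(m,1/(2\alpha))$. If $x\ge2b$, let $q$ be a prime in $(x/2,x]$. Otherwise let $q=1$. In both cases $x/(2b)\le q\le x$.

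Take the *labels* $[b]\times\mathbb Z_q$ and the $q^2$ *lines* $\{(j,y+jz):j\in[b]\}$, for $y,z\in\mathbb Z_q$. Each label lies on $q$ lines, and two lines share at most one label. Take $\lfloor1/(2\alpha q)\rfloor$ disjoint copies of this design. The total number $N$ of labels is between $b/(4\alpha)$ and $bk$.

*The data.* Put $s=\lceil m/q\rceil\le2m/q$ and $\theta=1/(bs)$, so that $\theta=\Omega(\min(1,1/(\alpha^2n)))$. Give each label $a$ an independent vector $\mu_a\sim\mathcal N(0,\theta\Sigma)$. For each line $L$, create the $s$ points $\sum_{a\in L}\mu_a+\zeta_{L,i}$, where, independently for each line,
$$(\zeta_{L,i})_{i\le s}\sim\mathcal N\big(0,(I_s-(b-1)\theta\mathbf 1\mathbf 1^\top)\otimes\Sigma\big).$$
This is a valid covariance because $(b-1)\theta s<1$. We have created at most $qs/(2\alpha)\le n$ points, and we pad with zeros.

Condition on one vector $\mu_a$. On a line through $a$, the other $b-1$ labels contribute covariance $(b-1)\theta\mathbf 1\mathbf 1^\top\otimes\Sigma$. So the points of that line are i.i.d. $\mathcal N(\mu_a,\Sigma)$. Different lines through $a$ share no other label, so they are independent. The dataset therefore contains $qs\ge m$ independent draws from $\mathcal N(\mu_a,\Sigma)$. An adversary who sees $m$ of them can generate the remaining points from their conditional law.

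*Separation.* Let $\tau=\operatorname{Tr}\Sigma-K$. Then $\tau\ge\frac12\operatorname{Tr}\Sigma$ and $\tau\ge(b-1)k\lambda_{k+1}$. For independent standard Gaussians $g_j$, [LM00, Lemma 1] gives
$$\Pr\Big[\sum_{j>k}\lambda_jg_j^2\le\frac\tau2\Big]\le\exp\Big(-\frac{\tau^2}{16\sum_{j>k}\lambda_j^2}\Big)\le e^{-(b-1)k/16}.$$
So all pairs satisfy $\|\mu_a-\mu_{a'}\|^2\ge\theta\tau$, except with probability $(bk)^2e^{-(b-1)k/16}\le1/8$.

For a uniformly random label $a$, the list thus comes within $\sqrt{\theta\tau}/3$ of $\mu_a$ with probability at most $1/8+4C/b\le1/4$. Fixing a suitable label and a suitable value of $\mu_a$ gives the instance. ∎

*Proof of Theorem 2.* If $\operatorname{Tr}\Sigma\le bK$, then $\mathcal E^2\le(b+1)K$ and Lemma 11 suffices. Otherwise, use whichever of Lemmas 11 and 12 gives the larger error. ∎
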